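\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\ind}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\hU}{\widehat U}

\begin{document}
\title[U-statistics of arbitrary degree and rank]{U-Statistics of Arbitrary Degree and Rank for Left Truncated and Right Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lifetimes are often seen only inside a random window, opened by delayed entry and closed by censoring. We construct a U-statistic for such data which equals Hoeffding's statistic when the data are complete. We find its limit distribution for kernels of every degree and every order of degeneracy. Entry and censoring times may be arbitrarily dependent, and the probability of being at risk need not be bounded away from zero. The kernel is subject to weak moment conditions whose exponents cannot be lowered. The sampling design is subject to one condition of Muckenhoupt type, which we show to be necessary for uniform $\sqrt n$-consistency of any estimator. In the non-degenerate case we also treat the inverse probability weighted U-statistic and estimate the variance. We apply the results to an omnibus test of independence between failure time and cause of failure.
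\end{abstract}
\maketitle

\section{Introduction}

In many follow-up studies a subject comes under observation at an age $L$ and leaves it at an age $C$. The lifetime $X$ is recorded only if it falls between the two, and subjects who fail before $L$ never reach the sample. The power transformer records of Hong et al.\ (2009) are of this kind. They also show that $L$ and $C$ can be strongly dependent, since both are determined by the date of installation.

For complete data the limit theory of U-statistics is classical. A kernel of rank $r$ gives the rate $n^{-r/2}$, with a normal limit if $r=1$ (Hoeffding, 1948) and a multiple Wiener--It\^o integral in general (Rubin and Vitale, 1980; Dynkin and Mandelbaum, 1983). It suffices that the $k$-th projection of the kernel has a moment of order $2k/(2k-r)$ for each $k\ge r$ (Koroljuk and Borovskich, 1994).

Less is known for incomplete data. For degree one, central limit theorems on the whole support are due to Stute (1995) and Akritas (2000) under censoring, and to Stute and Wang (2008) under truncation. S\'anchez Sellero et al.\ (2005) allow both, under stronger tail conditions. Under censoring alone, Gijbels and Veraverbeke (1991) and Datta et al.\ (2010) treat non-degenerate kernels of any degree. Bose and Sen (2002) and Fern\'andez and Rivera (2020) treat degree two, including the degenerate case. The last paper has the weakest conditions among these and is the closest to our work. Escanciano and de U\~na-\'Alvarez (2026) recently obtained quadratic goodness-of-fit statistics under truncation and censoring by avoiding the product-limit estimator.

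Sudheesh et al.\ (2021) proposed an inverse probability weighted U-statistic of arbitrary degree for left truncated and right censored (LTRC) data. Their Theorem 2.2 asserts its asymptotic normality under three conditions C1--C3. As we explain in Section 2, the weight and the variance in that theorem need correction. We prove a corrected theorem without their tail condition C3, and we extend it to all ranks with the same moment exponents as for complete data. To our knowledge, the results for degenerate kernels of degree above two are new even without truncation. The main device is a new choice of weights, for which the terms of Hoeffding's decomposition satisfy an exact system of linear stochastic equations.

Section 2 defines the statistic and states the results. Section 3 applies them to competing risks, and Section 4 lists open problems. The proofs of the theorems are in the Appendix.

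\section{Proposed U-statistics}

Let $Z=(X,J)$ consist of a lifetime $X>0$ and a mark $J$, such as a cause of failure. We write $F$ for the law of $Z$, $F(t)=1-\bar F(t)=P(X\le t)$, and $x$ for the time coordinate of a point $z$. We take $F(t)$ continuous; see Remark \ref{ties} for ties. The pair $(L,C)$ is independent of $Z$ and has an arbitrary joint law on $[0,\infty]^2$. Put $T=\min(X,C)$, $\delta=\ind\{X\le C\}$ and $\alpha=P(L<T)>0$. The subjects $i=1,\dots,n$ are drawn independently from the conditional law given $L<T$, and we observe $(L_i,T_i,\delta_i)$, together with $J_i$ if $\delta_i=1$. We assume $P(\delta_1=1)>0$. Define
\[
K(t)=\frac{P(L<t\le C)}{\alpha},\qquad y(t)=\bar F(t)K(t),\qquad Y(t)=\sum_{i=1}^n\ind\{L_i<t\le T_i\}.
\]
Then $Y(t)$ is binomial$(n,y(t))$ and $E[\delta_1\phi(Z_1)]=\int\phi K\,dF$. Let $\cD=\{i:\delta_i=1\}$ and $Y_i=Y(T_i)$.

A \emph{kernel} of degree $k$ is a symmetric $F^k$-integrable function $f(z_1,\dots,z_k)$ which vanishes when some $K(x_a)=0$. The last requirement is empty if $K(X)>0$ almost surely. We write $F^lf$ for $f$ with $l$ arguments integrated out. With $\xi(f)=f(Z_1,\dots,Z_k)\prod_{i\le k}\delta_i/K(T_i)$, put
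\[
\|f\|_1=E|\xi(f)|=F^k|f|,\qquad \|f\|_K^2=E\,\xi(f)^2=\int_{\{K>0\}^k} f^2\prod_{a=1}^k\frac{F(dz_a)}{K(x_a)}.
\]
Given a kernel $h$ of degree $m$, let $h_k=F^{m-k}h$. The parameter of interest is $\theta=h_0$.

Sudheesh et al.\ (2021) replace $K$ in $\xi(h)$ by the product-limit estimator of the censoring survival function. This does not adjust for truncation. If $C=\infty$, $m=1$ and $h=1$, their statistic is the proportion of untruncated subjects, which tends to $P(L<X)$ although $\theta=1$. A valid weight comes from $K=y/\bar F$. With the product-limit estimator $\widehat S(t)=\prod_{i\in\cD,\,T_i\le t}(1-1/Y_i)$ and its masses $W_i=\widehat S(T_i-)/Y_i$, the corrected statistic is
\[
\widetilde U_m(h)=\binom nm^{-1}\sum_{I\subset\cD,\ |I|=m}h(Z_I)\prod_{i\in I}nW_i,\qquad Z_I=(Z_i)_{i\in I}.
\]
Without truncation this is the statistic of Datta et al.\ (2010).

We propose weights that are not products. For $I\subset\cD$ let $k_I(t)=\#\{l\in I:T_l>t\}$, and define
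\begin{equation}\label{defU}
\hU_m(h)=\sum_{I\subset\cD,\ |I|=m}p(I)h(Z_I),\qquad
p(I)=|I|!\prod_{i\in I}\frac1{Y_i}\prod_{i\in\cD\setminus I}\Big(1-\frac{k_I(T_i)}{Y_i}\Big).
\end{equation}
To interpret $p(I)$, pass through the failures in time order, and select the current one with probability $k/Y_i$ when $k$ remain to be selected. This is the sampling rule of Fan et al.\ (1962), with the risk set in place of the remaining population. For complete data $p(I)=\binom nm^{-1}$, and for $m=1$ we have $p(\{i\})=W_i$. Under truncation a factor in \eqref{defU} can be negative when $Y_i<m$, and we keep it as it is.

With $\hU_0(c)=c$ for constants, binomial inversion gives the decomposition
\begin{equation}\label{hoef}
\hU_m(h)-\theta=\sum_{k=1}^m\binom mkR_k(h_k),\qquad R_k(f)=\sum_{l=0}^k\binom kl(-1)^{k-l}\,\hU_l(F^{k-l}f).
\end{equation}
Our assumptions involve
\[
\Gamma(t)=\int_0^t\frac{dF}{\bar F^2K},\qquad Q(t)=\int_t^\infty K\,dF=P(T_1>t,\ \delta_1=1),
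\]
with the conventions $1/0=\infty$ and $\infty\cdot0=0$. Let $1\le r\le m$.
\begin{itemize}
\item[A1:] $B=\sup_t\Gamma(t)Q(t)<\infty$.
\item[A2:] $h_k=0$ almost everywhere for $1\le k<r$, and $\|h_r\|_K<\infty$.
\item[A3:] $u^{2k/(2k-r)}P(|\xi(h_k)|>u)\to0$ as $u\to\infty$, for $r<k\le m$.
\end{itemize}

\begin{remark}
Suppose that $\Gamma(t_0)<\infty$ and $K(t)\le c_0K(s)$ for $t_0<s<t$. Then
$(\Gamma(t)-\Gamma(t_0))Q(t)\le c_0\bar F(t)\int_0^t\bar F^{-2}dF\le c_0$, so $B\le\Gamma(t_0)+c_0$. Hence A1 always holds without truncation. If $L\le t_0$, it follows from $\Gamma(t_0)<\infty$, whatever the dependence between $L$ and $C$. If $L$ and $C$ are independent, it follows from Woodroofe's (1985) condition $\int dF(x)/P(L<x)<\infty$.
\end{remark}

We first bound each term of \eqref{hoef}, for every sample size.

\begin{theorem}\label{thm1}
For all $k\ge1$, $B_0<\infty$ and $\varepsilon>0$ there is $c=c(k,B_0,\varepsilon)$ with the following property. If $B\le B_0$, then for all $n$ and all kernels $f,g$ of degree $k$,
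\[
P\Big(|R_k(f+g)|>c\big(n^{-k/2}\|f\|_K+\|g\|_1\big)\Big)\le\varepsilon .
\]
Consequently, under A1, $\hU_m(h)\to\theta$ in probability for every kernel $h$.
\end{theorem}

To describe the limit law, let $\Lambda(dz)=F(dz)/\bar F(x)$ and
\[
M_i(dz)=\delta_i\ind\{Z_i\in dz\}-\ind\{L_i<x\le T_i\}\Lambda(dz).
\]
Let $A\phi(z)=\phi(z)-E[\phi(Z)\mid X>x]$ be the operator of Ritov and Wellner (1988) and Efron and Johnstone (1990), and let $A^{\otimes r}$ apply it in each of $r$ arguments. Let $\mathbb I_r$ be the $r$-fold Wiener--It\^o integral for Gaussian white noise on $\{K>0\}$ with control measure $F(dz)/K(x)$. Thus $E\,\mathbb I_r(f)=0$ and $E\,\mathbb I_r(f)^2=r!\|f\|_K^2$ for symmetric $f$. The following is our main result.

\begin{theorem}\label{thm2}
Under A1--A3, $\|A^{\otimes r}h_r\|_K<\infty$ and, as $n\to\infty$,
\[
n^{r/2}\big(\hU_m(h)-\theta\big)\ \xrightarrow{\ d\ }\ \binom mr\,\mathbb I_r\big(A^{\otimes r}h_r\big).
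\]
For $r=1$ the limit is $N(0,m^2\sigma^2)$ with $\sigma^2=\|Ah_1\|_K^2$, and
\begin{equation}\label{lin}
\sqrt n\big(\hU_m(h)-\theta\big)=\frac m{\sqrt n}\sum_{i=1}^n\int\frac{Ah_1(z)}{K(x)}M_i(dz)+o_p(1).
\end{equation}
\end{theorem}

In particular, one inverse weight per unit of rank is enough, whatever the degree.

\begin{corollary}\label{cor}
Conditions A2 and A3 hold if $h_k=0$ for $1\le k<r$ and
\begin{equation}\label{rw}
\int\frac{h^2(z_1,\dots,z_m)}{K(x_1)\cdots K(x_r)}\,dF^m<\infty .
\end{equation}
\end{corollary}

For $m=2$ and no truncation, \eqref{rw} is part (i) of Conditions 2.1 ($r=1$) and 2.2 ($r=2$) of Fern\'andez and Rivera (2020). They also impose conditions on the diagonal of $h$, and their degenerate limit contains an additive constant. Neither occurs for $\hU_m$.

For $r=1$ we can also handle $\widetilde U_m$ and estimate the variance. Put
\[
\widehat\sigma^2=n\sum_{i\in\cD}\frac{\widehat\psi_i^{\,2}}{Y_i^2},\qquad
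\widehat\psi_i=\sum_{\mathbf l}W_{\mathbf l}\Big\{\widehat S(T_i)h(Z_i,Z_{\mathbf l})-\sum_{l\in\cD\setminus\mathbf l,\ T_l>T_i}W_l\,h(Z_l,Z_{\mathbf l})\Big\}.
\]
Here $\mathbf l$ runs over the ordered $(m-1)$-tuples of distinct elements of $\cD\setminus\{i\}$, and $W_{\mathbf l}$ is the product of their masses.

\begin{theorem}\label{thm3}
Assume A1.
\begin{itemize}
\item[(a)] If $\big\|F^{m-1}|h|\big\|_K<\infty$, then $\widetilde U_m(h)-\hU_m(h)=o_p(n^{-1/2})$.
\item[(b)] If \eqref{rw} holds with $r=1$, then \eqref{lin} holds for both $\hU_m$ and $\widetilde U_m$, and $\widehat\sigma^2\to\sigma^2$ in probability.
\end{itemize}
\end{theorem}

For $r=1$, A2 is condition C2 of Sudheesh et al.\ (2021) with the true weight. Their C3 is not needed. Without truncation C3 is a condition of Datta et al.\ (2010), which fails for $h(x,x')=xx'$ with exponential lifetimes and any exponential censoring (Fern\'andez and Rivera, 2020, Example 2.10). Also, without truncation and with $K$ continuous, integration by parts shows that $\sigma^2$ is $\sigma_1^2-\sigma_2^2$ in the notation of Sudheesh et al., rather than $\sigma_1^2+\sigma_2^2$.

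We next show that A1 cannot be weakened, whichever estimator is used. Let $\mathcal N$ be the set of laws $F'$ with $1/2\le dF'/dF\le2$. The law of $(L_1,C_1)$ among sampled subjects is held fixed as $F'$ varies. Call $\widehat\theta_n$ \emph{uniformly $\sqrt n$-consistent} if
\[
\lim_{u\to\infty}\limsup_{n\to\infty}\sup_{F'\in\mathcal N}P_{F'}\big(\sqrt n\,|\widehat\theta_n-(F')^mh|>u\big)=0 .
\]

\begin{theorem}\label{thm4}
Fix $m\ge1$. If A1 holds, $\hU_m(h)$ is uniformly $\sqrt n$-consistent for every kernel with $\|h\|_K<\infty$. If A1 fails, there is a kernel of degree $m$ with $\|h\|_K<\infty$ for which no estimator is uniformly $\sqrt n$-consistent.
\end{theorem}

\begin{remark}
For any $m>r$, convergence to zero in A3 cannot be relaxed to boundedness, even for complete data. Take disjoint sets $E_j$ of probability $2^{-j}$. Let $\phi_j=\pm1$ on two halves of $E_j$ and $\phi_j=0$ elsewhere, and put $h=\sum_{j\ge1}2^{j(m-r/2)}\phi_j^{\otimes m}$. Then $h_0=\dots=h_{m-1}=0$ and $u^{2m/(2m-r)}P(|h|>u)\le2$. For $n=2^j$, exactly $m$ observations fall in $E_j$ with probability tending to $e^{-1}/m!$. They then contribute $\pm n^m/\binom nm$ to $n^{r/2}\hU_m(h)$, with a fair sign independent of the other terms. So $n^{r/2}\hU_m(h)$ does not tend to zero.
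\end{remark}

\begin{remark}\label{ties}
If $X$ has atoms, let $V$ be an independent uniform variable. Replace $X$, $L$, $C$ by $F(X-)+V(F(X)-F(X-))$, $F(L)$, $F(C)$, and keep the original $Z$ as the mark. The new lifetime is continuous, $\delta$ and $K(X)$ are almost surely unchanged, and tied failures leave the risk set one at a time in random order. Theorems \ref{thm1}--\ref{thm3} then apply, with $B$ and $A$ taken in the new time scale. The statistic $\hU_m$ does not depend on the random order. Indeed, consider $d$ tied failures with $Y$ subjects at risk, where $j$ of them belong to $I$ and $k$ members of $I$ have not failed earlier. They contribute to $p(I)$ the ratio of falling factorials $(Y-k)_{d-j}/(Y)_d$.
\end{remark}

\section{Test for competing risks}

Let $J\in\{1,2\}$ be the cause of failure and $F_j(t)=P(X\le t,J=j)$. Sudheesh et al.\ (2021) test the independence of $X$ and $J$ by rejecting for large values of a signed functional, so their test is directed at one-sided alternatives. A squared functional detects all alternatives, but it is degenerate under the null hypothesis. Theorem \ref{thm2} covers this situation.

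\subsection{Test statistic}
Fix $b\le\infty$ with $\int_0^bdF/K<\infty$ and $F_1(b)F_2(b)>0$. We test
\[
H_0:\ X\text{ and }J\text{ are independent given }X\le b
\]
against its negation $H_1$. As a measure of departure take
\[
\Delta=\int_0^b\big\{F_1(t)F_2(b)-F_2(t)F_1(b)\big\}^2dF(t).
\]
The integrand is continuous, and it is constant on intervals where $F$ is constant. Hence $\Delta=0$ exactly under $H_0$. Put
$\varphi_t(z_1,z_2)=\ind\{j_1=1,j_2=2\}(\ind\{x_1\le t\}-\ind\{x_2\le t\})$, and let $h$ be the symmetrization of
\[
\varphi_{x_5}(z_1,z_2)\,\varphi_{x_5}(z_3,z_4)\,\ind\{x_1,\dots,x_5\le b\}.
\]
Then $F^5h=\Delta$, and the test statistic is $\widehat\Delta=\hU_5(h)$.

\subsection{Critical region}
We use subsampling (Politis and Romano, 1994). Choose integers $q=q_n\to\infty$ with $q/n\to0$. Let $\widehat\Psi(u)$ be the proportion of subsamples $S$ of size $q$ for which $q\widehat\Delta_S\le u$, where $\widehat\Delta_S$ is the statistic computed from $S$. For $0<\gamma<1$, reject $H_0$ if $\widehat\Psi(n\widehat\Delta)>1-\gamma$. Put
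\[
g_t(z)=\Big(\ind\{j=1\}-\frac{F_1(b)}{F(b)}\Big)\big(F(b)\ind\{x\le t\}-F(t)\big)\ind\{x\le b\}.
\]

\begin{theorem}\label{thm5}
Assume A1. Under $H_0$, $n\widehat\Delta$ converges in distribution to $\sum_i\lambda_i(\chi_i^2-1)$. Here the $\chi_i^2$ are independent chi-square variables with one degree of freedom, and the $\lambda_i$ are the eigenvalues of $\int_0^bg_t\otimes g_t\,dF(t)$ on $L^2(dF/K)$. The rejection probability tends to $\gamma$ under $H_0$ and to one under every alternative.
\end{theorem}

\section{Conclusion}

The weights \eqref{defU} carry the limit theory of U-statistics of fixed degree over to LTRC data, at every rank and with the moment exponents of the complete data theory. The only requirement on the design is A1, which is necessary in the sense of Theorem \ref{thm4}.

Several questions remain. We do not claim that A2 and A3 are necessary for each individual kernel. We have compared $\widetilde U_m$ with $\hU_m$ only at the scale $n^{-1/2}$, and we have not studied the finite sample behaviour of the test. It would also be useful to let the degree grow with $n$.

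\section*{Appendix}

All quantities are invariant under the time change $t\mapsto-\log\bar F(t)$, so we take $X$ to be standard exponential. Then $\Lambda(dz)=e^xF(dz)$ has Lebesgue measure as its time marginal, and
\[
y(t)=e^{-t}K(t),\qquad\Gamma(t)=\int_0^t\frac{dx}{y(x)},\qquad Q(t)=\int_t^\infty y(x)\,dx\le1.
\]
Given $(L_i,C_i)$, the variable $Z_i$ has law $F(\cdot\mid X>L_i)$. Let $\cF_t$ be generated by all $(L_i,C_i)$, the events $\{X_i\le t\}$, and the values of $Z_i$ on these events. Then $M=\sum_iM_i$ is a martingale measure with predictable variation $Y(x)\Lambda(dz)$. Let $\widehat\Lambda$ give mass $1/Y_i$ to each $Z_i$, $i\in\cD$, and put
\[
D(dz)=(\widehat\Lambda-\Lambda)(dz)=\frac{\ind\{Y(x)>0\}}{Y(x)}M(dz)-\ind\{Y(x)=0\}\Lambda(dz),
\]
\[
D(t)=D(\{x\le t\}),\qquad H(t)=\int_0^t\frac{dx}{Y(x)+1}.
\]

Except in the second half of the proof of Theorem \ref{thm4}, we assume $B\le B_0$. The letter $c$ denotes constants depending only on $B_0$, $\varepsilon$ and the degrees and exponents involved. Let $\tau=\inf\{t:Q(t)=0\}\le\infty$. By A1, $\Gamma(t)<\infty$ for $t<\tau$. So $K>0$ almost everywhere before $\tau$, and $K=0$ almost everywhere after it.

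Muckenhoupt's (1972) form of Hardy's inequality states that, for non-negative $g,u,v$,
\[
\int_0^\tau\Big(\int_t^\tau g\Big)^2u(t)\,dt\le4\sup_t\Big(\int_0^tu\int_t^\tau\frac1v\Big)\int_0^\tau g^2v .
\]
Take $u=v=1/y$ and $g(t)=e^{-t}E[|\phi(Z)|\mid X=t]$. This gives the first inequality below, for kernels $\phi$ of degree one. The second follows by applying the first in each argument.
\begin{equation}\label{hardy}
\int_0^\tau\Big(\int_{x>t}|\phi|\,dF\Big)^2\frac{dt}{y(t)}\le4B\|\phi\|_K^2,\qquad\|A^{\otimes k}f\|_K\le(1+2\sqrt B)^k\|f\|_K .
\end{equation}

\begin{lemma}\label{Lmom}
If $N$ is binomial$(n,p)$ and $q\ge1$ is an integer, then $E(N+1)^{-q}\le q!\,((n+1)p)^{-q}$. For $g\ge0$ and integers $q_a\ge1$,
\[
E\sum g(Z_{i_1},\dots,Z_{i_k})\prod_{a=1}^kY_{i_a}^{-q_a}\le c\int g\prod_{a=1}^k(ny(x_a))^{1-q_a}\Lambda(dz_a),
\]
where the sum is over distinct $i_1,\dots,i_k\in\cD$.
\end{lemma}

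\begin{proof}
We have $(N+1)^{-q}\le q!/((N+1)\cdots(N+q))$. Summing against the binomial probabilities gives the first claim. Now condition on the data of $k\le n$ subjects who fail. Each $Y_{i_a}$ is at least one plus a binomial$(n-k,y(T_{i_a}))$ variable, and $n-k+1\ge n/k$. By H\"older's inequality,
\begin{equation}\label{cond}
E\Big[\prod_aY_{i_a}^{-q_a}\,\Big|\,\text{subjects }i_1,\dots,i_k\Big]\le c\prod_a(ny(T_{i_a}))^{-q_a}.
\end{equation}
Finally use $P(Z_1\in dz,\delta_1=1)=y(x)\Lambda(dz)$.
\end{proof}

Fix $\varepsilon\in(0,1)$ and let $t_n=\inf\{t\ge0:Q(t)\le\varepsilon/n\}$. Then $t_n<\tau$. Either $t_n=0$ or $Q(t_n)=\varepsilon/n$, so
\begin{equation}\label{tn}
Q(t_n)\le\varepsilon/n,\qquad\Gamma(t_n)\le Bn/\varepsilon .
\end{equation}
Write $\omega_i=e^{-T_i}/Y_i$ and $\omega_I=\prod_{i\in I}\omega_i$.

\begin{lemma}\label{Lgood}
There is an event $\Omega_n$ of probability at least $1-2\varepsilon$ on which the following hold. No failure is observed after $t_n$, and $H(t_n)\le c$. For $i\in\cD$, $\widehat S(T_i-)\le ce^{-T_i}$. For $I\subset\cD$ with $|I|=k\le m$, we have $|p(I)|\le c\,\omega_I$ and
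\begin{equation}\label{comp}
\Big|p(I)-k!\prod_{i\in I}W_i\Big|\le c\,\omega_I\sum_{l\in I}\min\Big\{1,\ \frac1{Y_l}+\sum_{i\in\cD\setminus I,\ T_i<T_l}\frac1{Y_i^2}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
A failure is observed after $t_n$ with probability at most $nQ(t_n)\le\varepsilon$. By Lemma \ref{Lmom} and \eqref{tn}, $EH(t_n)\le B/\varepsilon$. On $[0,t_n]$, the martingale part of $D(t)$ has quadratic variation $\sum_{i\in\cD,T_i\le t_n}Y_i^{-2}$, whose mean is at most $2EH(t_n)$. The other part is bounded by $H(t_n)$. The inequalities of Markov and Doob therefore give an event $\Omega_n$ of the stated probability, with no failure after $t_n$, on which
\[
H(t_n)+\sum_{i\in\cD}Y_i^{-2}+\sup_{t\le t_n}|D(t)|\le c .
\]
There $\widehat S(T_i-)\le\exp\{1-T_i-D(T_i)\}\le ce^{-T_i}$.

Put $u_i=k_I(T_i)/Y_i$. After removal of the common factor $k!\prod_{I}Y_i^{-1}$, the two weights in \eqref{comp} become $\prod_{\cD}a_i$ and $\prod_{\cD}a_i'$. Here $a_i=1-u_i$ off $I$, $a_i=1$ on $I$, and $a_i'=(1-1/Y_i)^{k_I(T_i)}$. Let $b_i=\exp(-u_i+u_i^2/2)$ off $I$ and $b_i=1$ on $I$. Since $(1-u)^2\le\exp(-2u+u^2)$, we have $|a_i|,|a_i'|\le b_i$. Also $b_i\ge e^{-1/2}$. Moreover
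\[
\sum_{i\in\cD\setminus I}u_i=\sum_{l\in I}\ \sum_{i\in\cD\setminus I,\ T_i<T_l}\frac1{Y_i}\ge\sum_{l\in I}\big(T_l+D(T_l)-k\big).
\]
Hence $\prod b_i\le c\prod_{l\in I}e^{-T_l}$ on $\Omega_n$, which bounds $|p(I)|$. By telescoping,
\[
\Big|\prod a_i-\prod a_i'\Big|\le\min\Big\{2,\ e^{1/2}\sum_i|a_i-a_i'|\Big\}\prod b_i .
\]
Finally $|a_i-a_i'|\le k/Y_i$ on $I$, and $|a_i-a_i'|\le k\,k_I(T_i)/Y_i^2$ off $I$. This proves \eqref{comp}.
\end{proof}

We now derive the stochastic equations. Consider $m$ labelled slots, each of which is empty or holds a point $z$. Define signed measures $\nu_t$ on such states as follows. The measure $\nu_0$ is the unit mass at the state with all slots empty, and $\nu_t$ changes only at observed failures. At a failure $z$, a state with $d$ empty slots keeps the fraction $1-d/Y(x)$ of its mass. It passes the fraction $1/Y(x)$ to each of the $d$ states obtained by writing $z$ in one empty slot. This is the product integral of Aalen and Johansen (1978) for $m$ independent lifetimes.

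Let $\mu_t$ be obtained from $\nu_t$ by filling the empty slots independently from $F(\cdot\mid X>t)$, and define $\mu_{t-}$ likewise from $\nu_{t-}$. The measure $\mu_t$ is symmetric, and for fixed $n$ its total variation is bounded by a constant. The construction gives two properties.
\begin{itemize}
\item[(i)] The marginal of $\mu_t$ on $l$ slots is the measure constructed with $l$ slots, since filling any other slot leaves these unchanged.
\item[(ii)] If a kernel $f$ of degree $m$ vanishes unless all $x_a\le t$, then $\mu_t(f)=\hU_m(f)$.
\end{itemize}
Let $\ell_b(z)=e^b\ind\{x\ge b\}$. Let $\pi f$ be obtained from $f$ by applying $\phi\mapsto\phi-F\phi$ in each argument. For $j+k=m$ and a bounded symmetric $f$ of $k$ arguments, define
\[
G_{j,k}(t;f)=\mu_t\big(\ell_{b_1}\otimes\dots\otimes\ell_{b_j}\otimes\pi f\big),\qquad b_1,\dots,b_j>t .
\]
Each factor $\ell_{b_a}$ contributes $e^t$ if its slot is empty and $0$ otherwise, so the choice of the $b_a$ is immaterial. For the left limit at $t$ one may take any $b_a\ge t$. Expanding $\pi f$ and using (i) and (ii), we get
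\begin{equation}\label{RG}
R_m(f)=G_{0,m}(t;f)\qquad\text{if the kernel $f$ vanishes unless all }x_a\le t .
\end{equation}

\begin{lemma}\label{Lrec}
Let $A_1$ apply $A$ in the first argument. Then
\begin{multline*}
G_{j,k}(t;f)=\ind\{k=0\}f\\
+\int_{x\le t}\Big\{ke^{-x}G_{j+1,k-1}\big(x-;A_1f(z,\cdot)\big)-jG_{j,k}(x-;f)\Big\}D(dz).
\end{multline*}
\end{lemma}

\begin{proof}
Let $\Theta_z\phi=e^{-x}A\phi(z)\,\ell_x$, and let $\Theta_{a,z}$ apply this operator in argument $a$. We claim that for bounded measurable $g$,
\begin{equation}\label{duh}
\mu_t(g)=F^mg+\sum_{a=1}^m\int_{x\le t}\mu_{x-}(\Theta_{a,z}g)\,D(dz).
\end{equation}
This is a Duhamel equation in the sense of Gill and Johansen (1990). By the monotone class theorem it suffices to check it for $g=\phi_1\otimes\dots\otimes\phi_m$. An empty slot $a$ then contributes the factor
\[
E[\phi_a(Z)\mid X>t]=F\phi_a-\int_{x\le t}A\phi_a\,d\Lambda .
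\]
Under $\mu_{x-}$, the function $e^{-x}\ell_x$ in argument $a$ indicates that slot $a$ is empty. So the product rule gives the part of \eqref{duh} due to $-\Lambda$. At a failure $z$, writing $z$ in the empty slot $a$ changes its factor by $A\phi_a(z)$, and this is done with weight $1/Y(x)$. That gives the part due to $\widehat\Lambda$.

Now apply \eqref{duh} to $g=\ell_b^{\otimes j}\otimes\pi f$ with $b>t$. We have $F^mg=\ind\{k=0\}f$, $\Theta_z\ell_b=-\ell_x$ for $x<b$, and $\Theta_z(\phi-F\phi)=e^{-x}A\phi(z)\ell_x$. The symmetry of $\mu_{x-}$ completes the proof.
\end{proof}

Each use of Lemma \ref{Lrec} in a second moment produces a factor $1/Y(x)$ which is correlated with the integrand. We handle it with a weighted inequality. The method of proof, by a Bellman function, is standard for weighted square function inequalities; see Ba\~nuelos and Os\c{e}kowski (2017).

Call $w$ a \emph{$\rho$-weight} if it is a measurable function of $(L_i,C_i,X_i)_{i\le n}$, lies between two positive constants, and changes by a factor of at most $\rho$ when one $X_i$ is changed. Put $v_t=E[w^2\mid\cF_t]$ and $s_t=\sqrt{v_t}$. A right-continuous version of $v_t$ is obtained by replacing each $X_i>t$ in $w^2$ by $\max(t,L_i)$ plus an independent standard exponential variable, and integrating. Its left limit is obtained by so replacing each $X_i\ge t$. Hence $s_t$ is again a $\rho$-weight. Since the $X_i$ are distinct, we also have $s_t\le\rho s_{t-}$.

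\begin{lemma}\label{Lw}
Let $\kappa=1+2m^2(2^{m+1}+5)$, $0\le j\le m$, and let $w$ be a $\rho$-weight with $\rho\le2^m$. Suppose
\[
G_t=G_0+\int_{x\le t}\big(\Phi(z)-jG_{x-}\big)D(dz),
\]
where $G_0$ is constant, $\Phi$ is predictable, and $\Phi$ and $G$ are bounded on bounded time intervals. Then
\[
E\big[G_t^2\,w\,e^{-\kappa H(t)}\big]\le G_0^2\|w\|_{L^2}+\kappa\int_{x\le t}E\Big[\Phi(z)^2\frac{s_x}{Y(x)+1}e^{-\kappa H(x)}\Big]\Lambda(dz).
\]
\end{lemma}

\begin{proof}
Apply It\^o's formula to $G^2\sqrt v$. Since $G$ has finite variation and the square root is concave, the continuous second order term is not positive. Suppose $(G,s)$ jumps from $(g,s)$ to $(g+a,s')$. The jump of $G^2\sqrt v$ minus its linear part is
\begin{multline*}
(g+a)^2s'-g^2s-2gsa-\frac{g^2(s'^2-s^2)}{2s}\\
=a^2s'+2ag(s'-s)-\frac{g^2(s'-s)^2}{2s}\le a^2(s'+2s)\le(\rho+2)a^2s .
\end{multline*}
Therefore
\[
d(G^2s)\le2G_-s_-\,dG+\frac{G_-^2}{2s_-}\,dv+(\rho+2)s_-\,d[G].
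\]
Write $\Phi'=\Phi-jG_-$. The second term on the right is a martingale differential. The first and third have compensators $-2Gs\Phi'\ind\{Y=0\}d\Lambda$ and $(\rho+2)s\Phi'^2\ind\{Y>0\}Y^{-1}d\Lambda$. Their sum is at most
\[
s\,\frac{G^2+(2\rho+5)\Phi'^2}{Y+1}\,d\Lambda\le\kappa s\,\frac{G^2+\Phi^2}{Y+1}\,d\Lambda .
\]
The term with $G^2$ equals $\kappa G^2s\,dH$, and it cancels when $G^2s$ is multiplied by $e^{-\kappa H}$. All integrands are bounded, so the martingale terms have mean zero. It remains to use $E[w\mid\cF_t]\le s_t$ and $Es_0\le\|w\|_{L^2}$.
\end{proof}

\begin{lemma}\label{Lmain}
Let $j+k=m$ and $t<\tau$. For every bounded symmetric $f$ and every $2^j$-weight $w$,
\[
E\big[G_{j,k}(t;f)^2\,w\,e^{-\kappa H(t)}\big]\le c\,n^{-k}\,\|A^{\otimes k}f\|_K^2\,\|w\|_{L^{2^{k+1}}},
\]
where $\|A^{\otimes0}f\|_K=|f|$.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$, apply Lemmas \ref{Lrec} and \ref{Lw} with $G_0=f$ and $\Phi=0$. For $k\ge1$, apply them with $G_0=0$ and
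\[
\Phi(z)=ke^{-x}G_{j+1,k-1}(x-;A_1f(z,\cdot)).
\]
For fixed $x$ there is almost surely no failure at $x$, and $w'=s_x/(Y(x)+1)$ is a $2^{j+1}$-weight. By the inequalities of H\"older and Jensen and by Lemma \ref{Lmom},
\[
\|w'\|_{L^{2^k}}\le\|s_x\|_{L^{2^{k+1}}}\big\|(Y(x)+1)^{-1}\big\|_{L^{2^{k+1}}}\le\frac{c\,\|w\|_{L^{2^{k+1}}}}{ny(x)} .
\]
The induction hypothesis, used with $w'$, bounds the right side of Lemma \ref{Lw} by
\[
c\,n^{-k}\|w\|_{L^{2^{k+1}}}\int_{x\le t}\big\|(A^{\otimes k}f)(z,\cdot)\big\|_K^2\,\frac{e^{-2x}\Lambda(dz)}{y(x)} .
\]
Since $e^{-2x}\Lambda(dz)/y(x)=F(dz)/K(x)$, the lemma follows.
\end{proof}

\medskip\noindent{\bf Proof of Theorem \ref{thm1}.}
By Lemmas \ref{Lgood} and \ref{Lmom}, $E[\ind_{\Omega_n}|\hU_l(F^{k-l}g)|]\le c\|g\|_1$ for $l\le k$. Hence
\begin{equation}\label{L1}
E\big[\ind_{\Omega_n}|R_k(g)|\big]\le c\|g\|_1 .
\end{equation}
We next show that
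\begin{equation}\label{L2}
E\big[\ind_{\Omega_n}R_k(f)^2\big]\le c\,n^{-k}\|f\|_K^2 .
\end{equation}
Suppose first that $f$ is bounded and vanishes unless all $x_a\le t_n$. Then \eqref{L2} follows from \eqref{RG} and Lemma \ref{Lmain}, both with $k$ slots and $w=1$, from \eqref{hardy}, and from $H(t_n)\le c$ on $\Omega_n$.

For a general bounded $f$, let $f^{(q)}$ be obtained by integrating $q$ arguments against $F$ over $\{x>t_n\}$ and multiplying by the indicator that the other $k-q$ times are at most $t_n$. In the definition of $R_k$, split each integration against $F$ at $t_n$. Since no failure is observed after $t_n$ on $\Omega_n$, and $\binom kl\binom{k-l}q=\binom kq\binom{k-q}l$, we obtain there
\[
R_k(f)=\sum_{q=0}^k\binom kq(-1)^qR_{k-q}(f^{(q)}).
\]
By the Cauchy--Schwarz inequality and \eqref{tn}, $\|f^{(q)}\|_K\le Q(t_n)^{q/2}\|f\|_K\le n^{-q/2}\|f\|_K$. This proves \eqref{L2} for bounded $f$. For unbounded $f$, apply it to $f\ind\{|f|\le N\}$ and let $N\to\infty$, using \eqref{L1} and Fatou's lemma. Markov's inequality now gives the stated bound, after renaming $\varepsilon$.

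For consistency, split $h_k=f_\eta+g_\eta$ with $f_\eta=h_k\ind\{|h_k|\le\eta\prod_aK(x_a)\}$. With $\xi=\xi(h_k)$,
\begin{equation}\label{split}
\|f_\eta\|_K^2=E\big[\xi^2\ind\{|\xi|\le\eta\}\big],\qquad\|g_\eta\|_1=E\big[|\xi|\ind\{|\xi|>\eta\}\big].
\end{equation}
Let $n\to\infty$ and then $\eta\to\infty$. Each term of \eqref{hoef} tends to zero in probability. \qed

\medskip\noindent{\bf Proof of Theorem \ref{thm2}.}
The norm $\|A^{\otimes r}h_r\|_K$ is finite by \eqref{hardy}. The terms of \eqref{hoef} with $k<r$ vanish almost surely. For $k>r$, put $p=2k/(2k-r)\in(1,2)$ and $\eta=n^{k-r/2}$, so that $\eta^p=n^k$. Integrating the tail bound A3 in \eqref{split} gives
\[
\|f_\eta\|_K^2=o(\eta^{2-p})=o(n^{k-r}),\qquad\|g_\eta\|_1=o(\eta^{1-p})=o(n^{-r/2}).
\]
By Theorem \ref{thm1}, $R_k(h_k)=o_p(n^{-r/2})$. It remains to prove
\begin{equation}\label{goal}
n^{r/2}R_r(f)\xrightarrow{\ d\ }\mathbb I_r(A^{\otimes r}f)\qquad\text{whenever }\|f\|_K<\infty .
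\end{equation}
Both sides are linear in $f$. By Theorem \ref{thm1} and \eqref{hardy}, both are small in probability, uniformly in $n$, when $\|f\|_K$ is small. So it suffices to treat a dense set of $f$. By polarization we may take finite linear combinations of kernels $\phi^{\otimes r}$, where each $\phi$ is bounded and vanishes for $x>b$, for some $b<\tau$.

For a bounded function $\psi$ and $t\le b$, put
\[
\beta_n^\psi(t)=\sqrt n\int_{x\le t}\psi\,dD,\qquad\bar\beta_n^\psi(t)=\frac1{\sqrt n}\int_{x\le t}\frac\psi y\,dM .
\]
The part of $\beta_n^\psi$ due to $\{Y=0\}$ has expected total variation at most $\sup|\psi|\,\Gamma(b)/\sqrt n$. The difference between its martingale part and $\bar\beta_n^\psi$ has expected quadratic variation
\begin{equation}\label{qv}
\int_{x\le b}\psi^2\,E\Big[\ind\{Y>0\}\frac{(Y-ny)^2}{ny^2Y}\Big]d\Lambda .
\end{equation}
By Lemma \ref{Lmom}, the inner expectation is at most $3/y$. It is also at most $2(ny^2)^{-1}\|Y-ny\|_{L^4}^2\|(Y+1)^{-1}\|_{L^2}$, which is $O(1/n)$ wherever $y>0$. Since $\Gamma(b)<\infty$, \eqref{qv} tends to zero by dominated convergence.

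By the law of large numbers, the predictable covariation of $\bar\beta_n^\psi$ and $\bar\beta_n^{\psi'}$ tends to $\int_{x\le t}\psi\psi'y^{-1}d\Lambda$. The Lindeberg condition holds because $\int_{x\le b}\psi^2y^{-1}\ind\{|\psi|>uy\sqrt n\}\,d\Lambda\to0$ for every $u>0$. The martingale central limit theorem (Andersen et al., 1993, Theorem II.5.1) therefore gives, jointly for finitely many $\psi$, the weak convergence on $[0,b]$
\[
\beta_n^\psi\Rightarrow\beta^\psi,\qquad\beta^\psi(t)=\mathbb I_1\big(e^x\psi\ind\{x\le t\}\big).
\]
In particular $D(t)=n^{-1/2}\beta_n^1(t)$ tends to zero in probability, uniformly on $[0,b]$.

Take $r$ slots, $\psi=e^{-x}A\phi$, and $g_{n,k}(t)=n^{k/2}G_{r-k,k}(t;\phi^{\otimes k})$ for $0\le k\le r$. Lemma \ref{Lrec} becomes the linear system
\[
g_{n,k}(t)=\ind\{k=0\}+k\int_0^tg_{n,k-1}(x-)\,d\beta_n^\psi(x)-(r-k)\int_0^tg_{n,k}(x-)\,dD(x).
\]
We use the following case of Theorem 5.4 of Kurtz and Protter (1991). Let vector semimartingales $\zeta_n$ converge weakly to a continuous process $\zeta$. Suppose that each is a martingale plus a process of finite variation, and that the quadratic variation of the former and the total variation of the latter have bounded expectations. Then the solutions of a fixed linear system driven by $\zeta_n$ converge weakly, jointly with $\zeta_n$, to the solution of the system driven by $\zeta$.

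These hypotheses were checked above. So, jointly for the finitely many $\phi$, the $g_{n,k}$ converge to the solution of $g_0=1$, $dg_k=kg_{k-1}d\beta^\psi$, $g_k(0)=0$ for $k\ge1$. Since $A\phi=0$ for $x>b$, the iterated integral $g_r(b)$ equals $\mathbb I_r((A\phi)^{\otimes r})$. By \eqref{RG}, $g_{n,r}(b)=n^{r/2}R_r(\phi^{\otimes r})$. This proves \eqref{goal}.

For $r=1$ the joint convergence gives $g_{n,1}(b)-\beta_n^\psi(b)\to0$ in probability. Hence
\[
\sqrt nR_1(\phi)-\frac1{\sqrt n}\int\frac{A\phi}K\,dM=o_p(1).
\]
The second term has variance $\|A\phi\|_K^2$. The same density argument extends this to $\phi=h_1$, which proves \eqref{lin}. \qed

\medskip\noindent{\bf Proof of Corollary \ref{cor}.}
Let $r\le k\le m$. By Jensen's inequality and symmetry, $\int h_k^2\prod_{a\in S}K(x_a)^{-1}dF^k<\infty$ for every $r$-subset $S$ of $\{1,\dots,k\}$. The inequality between arithmetic and geometric means, applied over these subsets, shows that $u=h_k^2\prod_{a\le k}K(x_a)^{-r/k}$ is $F^k$-integrable. For $p=2k/(2k-r)\le2$ we have $E|\xi(h_k)|^p=\int u^{p/2}dF^k<\infty$. This gives A2 for $k=r$ and A3 for $k>r$. \qed

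\medskip\noindent{\bf Proof of Theorem \ref{thm3}.}
(a) Put $U^*=m!\sum_Ih(Z_I)\prod_{i\in I}W_i$, so that $\widetilde U_m(h)=(1+O(1/n))U^*$. Let $\bar h=F^{m-1}|h|$ and
\[
e_n(x)=\min\Big\{1,\ \frac1{ny(x)}+\frac{\Gamma(x)}n\Big\}.
\]
In \eqref{comp}, bound the minimum by its first entry if $e_n(T_l)=1$ and by its second entry otherwise. Lemma \ref{Lmom}, with $m$ or $m+1$ indices, gives
\[
E\big[\ind_{\Omega_n}|U^*-\hU_m(h)|\big]\le c\int\bar h\,e_n\,dF .
\]
Since $K\,dF=y\,dx=-dQ$ and $\Gamma\le B/Q$ before $\tau$, \eqref{tn} yields
\[
\int e_n^2K\,dF\le2\Big\{\frac{\Gamma(t_n)}{n^2}+Q(t_n)+\int_0^\infty\min\Big(1,\frac B{nq}\Big)^2dq\Big\}\le\frac cn .
\]
For $b<\tau$, the same integral over $x\le b$ is at most $2(\Gamma(b)+\Gamma(b)^2)/n^2$. By the Cauchy--Schwarz inequality,
\[
\limsup_n\sqrt n\int\bar he_n\,dF\le c\,\|\bar h\ind\{x>b\}\|_K ,
\]
which tends to zero as $b\uparrow\tau$. As $\varepsilon$ is arbitrary and $\hU_m(h)=O_p(1)$, (a) follows.

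(b) Let $\|h\|_*^2=\int h^2K(x_1)^{-1}dF^m$. Since $\|\bar h\|_K\le\|h\|_*$, the first claim follows from (a), Corollary \ref{cor} and Theorem \ref{thm2}. For the second, we allow non-symmetric $h$, with $h_1$ the integral over all arguments but the first. Both $\widehat\sigma$ and $\sigma$ are seminorms in $h$, and $\sigma\le c\|h\|_*$ by \eqref{hardy}.

On $\Omega_n$, Minkowski's inequality and Lemma \ref{Lgood} give $\widehat\sigma\le c\sum_{\mathbf l}\omega_{\mathbf l}\Sigma_{\mathbf l}$, where, with $\phi=|h(\cdot,Z_{\mathbf l})|$,
\[
\Sigma_{\mathbf l}^2=n\sum_{i\in\cD,\ T_i\le t_n}\frac1{Y_i^2}\Big(e^{-T_i}\phi(Z_i)+\sum_{l\in\cD,\ T_l>T_i}\omega_l\phi(Z_l)\Big)^2 .
\]
This last expression is computed from the sample with the subjects in $\mathbf l$ deleted, which only reduces the risk sets. Condition on these subjects and expand the square. By Lemma \ref{Lmom}, \eqref{hardy} and \eqref{tn}, the conditional mean of $\Sigma_{\mathbf l}^2$ is at most
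\[
c\Big\{\|\phi\|_K^2+\int_0^{t_n}\Big(\int_{x>t}\phi\,dF\Big)^2\frac{dt}{y(t)}+\frac{\Gamma(t_n)}n\|\phi\|_K^2\Big\}\le c\|\phi\|_K^2 .
\]
By \eqref{cond}, the conditional mean of $\omega_{\mathbf l}^2$ is at most $c\prod_{l\in\mathbf l}(nK(T_l))^{-2}$. Hence, by the Cauchy--Schwarz inequality,
\[
E[\ind_{\Omega_n}\widehat\sigma]\le c\int\|h(\cdot,z_2,\dots,z_m)\|_K\,dF^{m-1}\le c\|h\|_* .
\]

By density we may therefore take $h$ to be a finite sum of tensor products of bounded functions vanishing for $x>b$, where $b<\tau$. For any bounded $\phi$, Theorem \ref{thm1} gives $\sum_{l\in\cD,T_l\le t}W_l\phi(Z_l)\to\int_{x\le t}\phi\,dF$ in probability. The convergence is uniform in $t\le b$, because for $\phi\ge0$ both sides are monotone and the limit is continuous. In particular $\max_{T_l\le b}W_l\to0$, so the restriction to distinct indices in $\widehat\psi_i$ is negligible. Thus $\max_i|\widehat\psi_i-\psi(Z_i)|\to0$ in probability with $\psi=e^{-x}Ah_1$, and both terms vanish if $T_i>b$.

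Finally, $n\sum_{i\in\cD,T_i\le b}\psi(Z_i)^2/Y_i^2$ is the quadratic variation of $\beta_n^\psi$ at $b$. Since \eqref{qv} tends to zero, it has the same limit as that of $\bar\beta_n^\psi$, which is $\int_{x\le b}\psi^2y^{-1}d\Lambda=\sigma^2$ by the law of large numbers. The same argument with $\psi=1$ gives $n\sum_{i\in\cD,T_i\le b}Y_i^{-2}=O_p(1)$. Hence $\widehat\sigma\to\sigma$ in probability. \qed

\medskip\noindent{\bf Proof of Theorem \ref{thm4}.}
We have $K(t)=E[\ind\{L_1<t\le C_1\}/\bar F(L_1)]$. So $K$, $B$ and $\|h\|_K$ change by bounded factors over $\mathcal N$. By the Cauchy--Schwarz inequality and $Q(0)\le1$, $\|h_k\|_K\le\|h\|_K$. The first assertion now follows from \eqref{hoef} and Theorem \ref{thm1}.

Suppose $B=\infty$. Choose $b_j$ with $\Gamma(b_j)Q(b_j)\ge16^j$, and put
\[
\phi(x)=\sum_{j\ge1}2^{-j}Q(b_j)^{-1/2}K(x)\ind\{x>b_j\},\qquad h=\phi^{\otimes m}.
\]
Then $\|\phi\|_K\le1$, $\|h\|_K\le1$ and $0<F\phi\le1$. For $t\le b_j$ we have $\int_t^\infty\phi\,dF\ge2^{-j}Q(b_j)^{1/2}$, so $\int(\int_t^\infty\phi\,dF)^2y(t)^{-1}dt\ge4^j$ for every $j$. Hence $\psi(t)=e^{-t}\phi(t)-\int_t^\infty\phi\,dF$ satisfies $\int\psi^2/y=\infty$, where $0/0=0$. Put
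\[
a_N=\frac{\psi\,\ind\{t\le N,\ |\psi|\le N\}}{y+1/N},\qquad d_N=\int a_N\psi\,dt .
\]
By monotone convergence $d_N\to\infty$. For large $N$ the function $a=a_N/\sqrt{d_N}$ is bounded, has compact support, and satisfies $\int a^2y\le1$ and $\int a\psi=\sqrt{d_N}$.

Let $F^{(n)}$ have hazard rate $1+a/\sqrt n$ and the same conditional law of the mark as $F$. Its density with respect to $F$ is $(1+a(x)/\sqrt n)\exp(-n^{-1/2}\int_0^xa)$. So $F^{(n)}\in\mathcal N$ for large $n$, and $\sqrt n(F^{(n)}\phi-F\phi)\to\int a\psi$. The two values $\theta_n$ and $\theta$ of the parameter therefore satisfy
\[
\sqrt n(\theta_n-\theta)\to m(F\phi)^{m-1}\sqrt{d_N}.
\]
Even if all $C_i$ are revealed, the Kullback--Leibler divergence between the two laws of the sample is
\[
n\int\Big\{\frac a{\sqrt n}-\log\Big(1+\frac a{\sqrt n}\Big)\Big\}y\,dt\to\frac12\int a^2y\le\frac12 .
\]
By Pinsker's inequality their total variation distance is at most $1/2+o(1)$. So under one of the two laws, any estimator errs by at least $|\theta_n-\theta|/2$ with probability at least $1/4-o(1)$. As $N$ is arbitrary, no estimator is uniformly $\sqrt n$-consistent. \qed

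\medskip\noindent{\bf Proof of Theorem \ref{thm5}.}
The kernel is bounded and vanishes unless all $x_a\le b$, so \eqref{rw} holds with $r=2$. Under $H_0$ the integral of $\varphi_t$ over $\{x_1,x_2\le b\}$ is zero for all $t\le b$. Hence $h_1=0$, and only the placements of one fixed argument in each factor $\varphi$ contribute to $h_2$. Also, for $x,t\le b$,
\[
\int_{x'\le b}\big\{\varphi_t(z,z')+\varphi_t(z',z)\big\}F(dz')=g_t(z).
\]
It follows that $\binom52h_2=\int_0^bg_t\otimes g_t\,dF(t)$. Since $E[g_t(Z)\mid X]=0$, we have $Ag_t=g_t$. Theorem \ref{thm2} and the spectral expansion of a double Wiener--It\^o integral give the stated limit. The operator is non-negative with positive trace, so the limit has a continuous distribution function $\Psi$.

For each $u$, $\widehat\Psi(u)$ is an ordinary U-statistic of degree $q$ with values in $[0,1]$, so its variance is at most $q/n$ (Hoeffding, 1948). Under $H_0$ its mean tends to $\Psi(u)$. By monotonicity, $\sup_u|\widehat\Psi(u)-\Psi(u)|\to0$ in probability, and so $\widehat\Psi(n\widehat\Delta)$ is asymptotically uniform. Under $H_1$, Theorem \ref{thm1} gives $\widehat\Delta\to\Delta>0$ in probability. Hence $E\widehat\Psi(2q\Delta)\to1$ and $P(n\widehat\Delta>2q\Delta)\to1$, so the rejection probability tends to one. \qed

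\end{document}
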